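\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}[1]{\mathbb{R}^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf A Short Proof of the Error Bound for Adaptive Input Estimation in Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bias-variance bound of Curi, Levy and Krause for recovering the inputs of a linear system from $T$ noisy outputs, and give a short proof that cites no concentration theorem.
When the distance that measures input regularity does not depend on the outputs, the original constants follow from one chord of the convex function $\cosh\sqrt z$.
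When it does depend on them, the original argument has a gap.
In that case we prove the stated bound by the Cauchy--Schwarz inequality, with a variance matrix that is larger by the factor $2T+1$.
Finally, an example shows that a factor of this order is unavoidable.
\end{abstract}

\section{INTRODUCTION}

In input estimation, one observes the outputs of a known dynamical system and tries to recover the signal that drove it.
The Adaptive Linear Input Estimator (AdaL-IE) of Curi, Levy and Krause \cite{curi} forms one crude estimate from each output and takes a weighted average.
Its weights solve a quadratic program over the simplex.

The main result of their paper \cite[Proposition~1]{curi} states that, with high probability, the value of this program bounds the least squared error of any such average.
Its proof splits the error into a bias term and a noise term.
The bias needs only the triangle inequality.
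The difficulty lies in the noise, for which the authors cite a dimension-free concentration theorem.

\textbf{Our Contributions:}
We keep this split and give a complete, elementary treatment of the noise.
For deterministic weights, we work with the \emph{squared} norm, whose change under one noise term is bounded by an affine function of that term.
The vector bound then takes only the three steps of the scalar Hoeffding proof: a chord, the inequality $\cosh m\le e^{m^2/2}$, and Markov's inequality.

If the distance depends on the outputs, the optimal weights are random, and the concentration step of \cite{curi} does not apply to them.
The statement in \cite{curi}, which leaves the variance matrix unspecified, is still true, and we prove it with no probability at all.
We also show that the particular matrix built in \cite{curi} can then fail, and that our enlargement of it has the optimal order.

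\subsection{Related Work}
The bias-variance relaxation was introduced for scalar labels by Anava and Levy \cite{anava}.
The vector Hoeffding inequality needed in \cite{curi} is, in the form of Lemma~\ref{lem:noise} below, due to Pinelis \cite[Theorem~3.5]{pinelis}.

Several proofs of such inequalities are known.
Juditsky and Nemirovski \cite{juditsky}, who are cited in \cite{curi}, smooth the norm and apply a scalar martingale inequality.
Pinelis bounds the second derivative of $\cosh\|\cdot\|$ along a line, which leads to a differential inequality; see \cite[Theorem~3.1]{luo} for the Hilbert space case.
Kallenberg and Sztencel \cite{kallenberg} and Hayes \cite{hayes} reduce to martingales in the plane, and Naor \cite{naor} estimates high moments.
For independent vectors, a common route combines a second moment bound with McDiarmid's inequality \cite[Proposition~12]{bach}.
That route contains the whole scalar Hoeffding argument, applied to a Doob martingale.

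The closest work is by Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{js}.
Our one-step inequality \eqref{eq:step} is the $\cosh$ case of their Lemma~6, which they state in the plane for a wider class of functions.
They also use a chord.
To reach it, they rotate the plane, pass from the disk to its boundary, parametrize a semicircle, and verify convexity by differentiation and an auxiliary lemma.

We therefore claim neither the inequality, nor the potential $\cosh\|\cdot\|$ \cite{pinelis}, nor the use of a chord, which goes back to Hoeffding \cite{hoeffding}.
The simplification is to take the chord directly in the squared norm, where convexity can be read off a power series.
No derivative, geometric reduction or auxiliary martingale is then needed.

\section{BACKGROUND AND PROBLEM STATEMENT}

\subsection{Mathematical Notation}
Entries of vectors and matrices are written $v[i]$ and $M[i,j]$.
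The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm.
If $M$ has full column rank, then $M^\dagger=(M^\top M)^{-1}M^\top$.
The probability simplex in $\real{T}$ is $\Delta_T$.

\subsection{Input Estimation in Linear Dynamical Systems}
As in \cite{curi}, the input matrix is absorbed into the input, so that $x_i,u_i\in\real{n}$ and
\begin{equation*}
x_{i+1}=A_ix_i+u_i+\epsilon_i,\qquad y_i=C_ix_i+\nu_i.
\end{equation*}
With $\Phi_{(\tau,j)}=A_{\tau-1}\cdots A_j$ and $\Phi_{(\tau,\tau)}=I$, the outputs are
\begin{equation}\label{eq:output}
y_\tau=C_\tau\Big(\Phi_{(\tau,0)}x_0+\sum_{j=1}^{\tau}\Phi_{(\tau,j)}(u_{j-1}+\epsilon_{j-1})\Big)+\nu_\tau.
\end{equation}
We put $H_\tau=\sum_{j=1}^\tau\Phi_{(\tau,j)}$.

\begin{assumption}[System Knowledge]\label{as:system}
The system matrices and an estimate $\hat x_0$ of $x_0$ are given.
The matrix $C_\tau H_\tau$ has full column rank for $1\le\tau\le T$.
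\end{assumption}

\begin{remark}
The rank condition is what makes the estimator of \cite{curi} well defined.
It is the only use made of observability in the proof there.
\end{remark}

\begin{assumption}[Input Functions]\label{as:input}
The inputs $u_i=f(i,y_i)$ satisfy $\|u_i-u_t\|\le L\,d(i,t)$, where $d(i,t)$ abbreviates a known distance $d(i,y_i;t,y_t)$.
\end{assumption}

\begin{assumption}[System Noise]\label{as:noise}
The vectors $x_0-\hat x_0$, $\epsilon_i$ and $\nu_i$ have norm at most $b>0$.
Each of the sequences $\{\epsilon_i\}$ and $\{\nu_i\}$ consists of independent zero-mean vectors.
\end{assumption}

\begin{remark}
The two sequences and the initial error may depend on one another arbitrarily.
This includes the setting of \cite{curi}, where the sequences are i.i.d.\ and mutually uncorrelated.
\end{remark}

\section{ADAPTIVE LINEAR INPUT ESTIMATOR}

\subsection{Estimator Architecture}
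Let $K_\tau=(C_\tau H_\tau)^\dagger$.
Since $K_\tau C_\tau H_\tau=I$ and $H_\tau$ is square, $K_\tau C_\tau=H_\tau^{-1}$.
For weights $\alpha\in\Delta_T$, the estimate is
\begin{equation*}
\hat u(\alpha)=\sum_{\tau=1}^T\alpha[\tau]\,K_\tau\big(y_\tau-C_\tau\Phi_{(\tau,0)}\hat x_0\big).
\end{equation*}

List the noise terms as $w_0=x_0-\hat x_0$, $w_j=\epsilon_{j-1}$ and $w_{T+j}=\nu_j$, for $1\le j\le T$.
By \eqref{eq:output}, the gain from $w_j$ to the $\tau$-th crude estimate is
\begin{equation*}
G_{\tau,j}=\begin{cases}
H_\tau^{-1}\Phi_{(\tau,j)}, & 0\le j\le\tau,\\
K_\tau, & j=T+\tau,\\
0, & \text{otherwise.}
\end{cases}
\end{equation*}
Define $R\in\real{(2T+1)\times T}$, $q_t\in\real{T}$ and $V(\beta)$ by
\begin{gather*}
R[j,\tau]=\|G_{\tau,j}\|,\qquad
q_t[\tau]=\sum_{j=1}^\tau\|G_{\tau,j}\|\,d(j-1,t),\\
V(\beta)=36\,b^2\big(1+\sqrt{\log(1/\beta)}\big)^2.
\end{gather*}
The matrix $R$ depends only on the system matrices.
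Its last $T$ rows form an invertible diagonal matrix, so $R^\top R$ is positive definite.

\begin{remark}
The quantities $R^\top R$, $q_t$ and $V(\beta)$ are the $Q$, $q_t$ and $V(\beta)$ from the proof in \cite{curi}, up to one correction.
The gain of $\nu_\tau$ is printed there as $H_\tau^{-1}$, which agrees with $K_\tau$ when $C_\tau=I$.
In general $K_\tau$ is needed: for $T=n=1$ and $C_1=c$, the noise $\nu_1=\pm b$ causes an error $b/|c|$, which is unbounded as $c\to0$.
\end{remark}

\subsection{Noise Concentration}

\begin{lemma}\label{lem:noise}
Let $S$ be a finite sum of independent zero-mean random vectors $X_j\in\real{n}$ with $\|X_j\|\le m_j$, and let $\sigma^2=\sum_jm_j^2$.
Then $\Prob(\|S\|>r\sigma)\le2e^{-r^2/2}$ for every $r>0$.
\end{lemma}

\begin{proof}
Fix $s\in\real{n}$ with $\|s\|=a$, and let $X$ have mean zero and $\|X\|\le m$. Then
\begin{equation*}
\|s+X\|^2\le Z:=a^2+m^2+2s^\top X.
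\end{equation*}
The scalar $Z$ lies in $[(a-m)^2,(a+m)^2]$, and its mean is the midpoint of this interval.
The function $\cosh\sqrt z=\sum_{k\ge0}z^k/(2k)!$ is increasing and convex for $z\ge0$.
Bounding it by its chord over the interval gives
\begin{align}
\E\cosh\|s+X\|&\le\tfrac12\cosh(a-m)+\tfrac12\cosh(a+m)\notag\\
&=\cosh\|s\|\,\cosh m.\label{eq:step}
\end{align}
Apply \eqref{eq:step} to each $X_j$, conditionally on the sum $s$ of the preceding terms.
Since $(2k)!\ge2^kk!$, we obtain
\begin{equation*}
\E\cosh\|S\|\le\prod_j\cosh m_j\le e^{\sigma^2/2}.
\end{equation*}
The case $\sigma=0$ is trivial, so we may rescale to $\sigma=r$.
By Markov's inequality,
$\Prob(\|S\|>r^2)\le e^{r^2/2}/\cosh(r^2)\le2e^{-r^2/2}$.
\end{proof}

\subsection{Optimization Bound}

\begin{proposition}[cf.\ {\cite[Proposition~1]{curi}}]\label{prop:main}
Let Assumptions \ref{as:system}--\ref{as:noise} hold, and fix a time $t$ and $\beta\in(0,1)$.
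With probability at least $1-\beta$,
\begin{multline}\label{eq:main}
\min_{\alpha\in\Delta_T}\|\hat u(\alpha)-u_t\|^2\\
\le2V(\beta)\min_{\alpha\in\Delta_T}\alpha^\top\Big(Q+\frac{L^2}{V(\beta)}q_tq_t^\top\Big)\alpha,
\end{multline}
where the positive definite matrix $Q$ is chosen as follows.
\begin{enumerate}
\item[(a)] If $q_t$ is deterministic, then $Q=R^\top R$.
\item[(b)] For an arbitrary distance, $Q=(2T+1)R^\top R$. In this case \eqref{eq:main} holds for every realization of the noise.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\alpha\in\Delta_T$, put $X_j=\sum_\tau\alpha[\tau]G_{\tau,j}w_j$.
Then $\|X_j\|\le m_j:=b\,(R\alpha)[j]$.
From \eqref{eq:output} and $\sum_{j=1}^\tau G_{\tau,j}=I$,
\begin{equation*}
\hat u(\alpha)-u_t=\sum_{j=0}^{2T}X_j+\sum_{\tau=1}^T\alpha[\tau]\sum_{j=1}^\tau G_{\tau,j}(u_{j-1}-u_t).
\end{equation*}
Call the first sum $N$.
By Assumption~\ref{as:input}, the second has norm at most $Lq_t^\top\alpha$, so
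\begin{equation*}
\|\hat u(\alpha)-u_t\|^2\le2\|N\|^2+2L^2(q_t^\top\alpha)^2.
\end{equation*}
Take for $\alpha$ the minimizer on the right of \eqref{eq:main}.
It remains to show that $\|N\|^2\le V(\beta)\,\alpha^\top Q\alpha$.

(a) Here $\alpha$ is deterministic.
Hence Lemma~\ref{lem:noise} applies to $\sum_{j=1}^TX_j$ and to $\sum_{j=T+1}^{2T}X_j$.
Let $\sigma_1,\sigma_2$ be the two values of $\sigma$, and take $r^2=2\log(4/\beta)$.
With probability at least $1-\beta$,
\begin{equation*}
\|N\|^2\le(m_0+r\sigma_1+r\sigma_2)^2\le(1+2r^2)\,b^2\|R\alpha\|^2,
\end{equation*}
where the last step is the Cauchy--Schwarz inequality.
Finally, $(1+2r^2)b^2\le(7+4\log(1/\beta))b^2\le V(\beta)$.

(b) For every $\alpha$ and every realization,
\begin{equation*}
\|N\|^2\le\Big(\sum_{j=0}^{2T}m_j\Big)^2\le(2T+1)\,b^2\|R\alpha\|^2,
\end{equation*}
and $b^2\le V(\beta)$.
\end{proof}

The proof bounds the error at the weights that solve the quadratic program.
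It therefore certifies the estimate that is actually computed, and not only the best one in hindsight.

\subsection{Extensions}
\textbf{Fixed Weights:}
Part (a) uses only that $\alpha$ is deterministic.
Thus, for any distance and any fixed $\alpha$, the squared error is at most
$2V(\beta)\|R\alpha\|^2+2L^2(q_t^\top\alpha)^2$ with probability at least $1-\beta$.
This is the inequality that the argument of \cite{curi} establishes.

\textbf{Jointly Independent Noise:}
If $w_0,\dots,w_{2T}$ are independent and zero-mean, Lemma~\ref{lem:noise} applies directly to $N$.
Part (a) then holds with $2b^2\log(2/\beta)$ in place of $V(\beta)$.
This is at least $18$ times smaller, and it equals the scalar constant of \cite{anava}.

\section{A CLOSED-LOOP EXAMPLE}

The distance chosen in \cite{curi} is
\begin{equation}\label{eq:distance}
d(i,t)=|i-t|+\|y_i-y_t\|,
\end{equation}
which makes $q_t$ random.
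We show that part (a) does not extend to this distance, and that the factor in part (b) has the right order.
The example is not needed for the proof of Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:example}
For each $T$ there is a two-dimensional system satisfying Assumptions \ref{as:system}--\ref{as:noise}, with the distance \eqref{eq:distance}, such that the following holds.
If $\beta$ is fixed and $Q=\kappa_TR^\top R$ with $0<\kappa_T=o(T)$, then \eqref{eq:main} fails at $t=1$ with probability tending to one as $T\to\infty$.
\end{proposition}

\begin{proof}
Take $C_i=I$, $x_0=\hat x_0=0$, $\nu_i=0$, $b=T^2$, and
\begin{equation*}
A_i=A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad
\epsilon_i=\pm\begin{pmatrix}b\\0\end{pmatrix},\quad
u_i=-Ay_i,
\end{equation*}
with independent fair signs.
Then $L=1$ and $y_\tau=\epsilon_{\tau-1}$.
Since $A^2=0$, we have $K_1=I$ and $K_\tau=I-A$ for $\tau\ge2$.

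For $v=(1,2)^\top$, every $\tau$ satisfies $|v^\top K_\tau y_\tau|=b$, whereas $|v^\top u_1|=2b$.
So the left side of \eqref{eq:main} is always at least $b^2/5$.

For the right side, let $J$ be the set of even $\tau\in[4,T]$ with $y_{\tau-2}=y_{\tau-1}=y_1$.
Given $y_1$, these events are independent and have probability $1/4$.
By the law of large numbers, $|J|\ge T/9$ with probability tending to one.
On this event, take $\alpha$ uniform on $J$.

For $\tau\in J$, the nonzero gains are $G_{\tau,\tau-1}=A$ and $G_{\tau,\tau}=G_{\tau,T+\tau}=I-A$, with $\|A\|=1$ and $\|I-A\|\le2$.
The columns of $R$ indexed by $J$ thus have disjoint supports and squared norms at most $9$.
Moreover, $q_1[\tau]\le3T$ on $J$, because the output terms in \eqref{eq:distance} vanish.
Hence $\|R\alpha\|^2\le81/T$ and $q_1^\top\alpha\le3T$.
The right side of \eqref{eq:main} is therefore at most
\begin{equation*}
162\,V(\beta)\,\kappa_T/T+18\,T^2=o(b^2).\qedhere
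\end{equation*}
\end{proof}

This system is fully observed and has i.i.d.\ noise, so it also meets the assumptions as they are worded in \cite{curi}.

\section{CONCLUSION}
We gave a self-contained proof of the AdaL-IE error bound.
For deterministic weights, the original constants follow from a chord of $\cosh\sqrt z$ and Markov's inequality.
For weights that depend on the outputs, the Cauchy--Schwarz inequality suffices, and no concentration argument can improve the order of its factor $2T+1$ in general.

\end{document}
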